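# Markov bases for freely combined restrictions in group-wise selections: Segre–Veronese or universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aoki, Hibi, Ohsugi and Takemura showed that independence in group-wise selections can be tested with moves of degree two when the restrictions form a Segre–Veronese configuration. We prove a converse. Fix any family of restrictions on finite sets of options, and consider the quasi-independence models obtained by imposing them on arbitrarily many groups in arbitrary patterns. Either every such model has a Segre–Veronese configuration, or every stable set configuration occurs as a face of one of them. In the second case, indispensable moves contain arbitrary integer vectors, the largest Markov degree grows at least exponentially, and the conditional distributions cannot be sampled in polynomial time unless NP = RP. Hence, for the whole family of models, bounded Markov degree, normality and the existence of squarefree quadratic initial ideals are equivalent. In the first case, either all the models are series-parallel or every Hibi ring occurs as a face. We also prove a dichotomy for integrally convex restrictions on counts, combined with arbitrary bounds. For translation-invariant families its good side again consists of Segre–Veronese configurations.

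## 1 Introduction

A catalogue seldom lists the admissible combinations of options one by one. It states a few kinds of rules, such as "these two parts must come from the same maker" or "the grades of these two parts differ by at most one", and applies each kind in many places. The choices of customers then form a large contingency table with structural zeros. To test independence of the choices by the method of Diaconis and Sturmfels (1998), one needs a Markov basis for this table. We ask which kinds of rules guarantee a simple Markov basis, however they are combined.

Aoki et al. (2010) found a large class of good restrictions. If the items can be arranged on a line so that each restriction bounds the number of items chosen from an interval, then the toric ideal has a quadratic Gröbner basis. In their closing discussion they attribute this simplicity to the ordering, and remark that the ordering looks artificial from a statistical point of view. We show that it is unavoidable when restrictions may be combined freely.

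Let $\Gamma$ be any family of restrictions on finite sets of options, and consider all quasi-independence models built from $\Gamma$. Theorem 1 says that exactly one of three things happens.

1. All the models are series-parallel. The conditional distribution can then be sampled directly.
2. All the models have Segre–Veronese configurations, and every Hibi ring occurs among their faces.
3. Every stable set configuration occurs among their faces.

Theorem 2 shows that the third case has indispensable moves with arbitrary entries, exponentially large Markov degree, and an NP-hard sampling problem. So there is nothing between degree two and exponential degree. If one model built from $\Gamma$ needs a cubic move, or has a non-normal toric ring, then all these phenomena occur. Theorem 3 treats counts of items under integrally convex restrictions, a setting which contains every Segre–Veronese configuration.

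Lam and Postnikov (2007) characterized the configurations for which one particular Gröbner basis, the sorting basis, works. Our hypothesis is only that some Markov basis has small degree. Aoki and Takemura (2005) described Markov bases of two-way tables with structural zeros. Sullivant (2007) and Draisma and Oosterhof (2018) obtained degree bounds for special patterns of gluing. On the negative side, De Loera and Onn (2006) proved that Markov bases of three-way tables are arbitrarily complicated, and Matsuda et al. (2019) found stable set rings that are non-normal or have relations of high degree. The construction in Section 5 adapts that of De Loera and Onn. The new point is that such behavior is forced by *every* family outside the Segre–Veronese case.

The form of the question comes from constraint satisfaction. The closest results there are the dichotomies of Takhanov (2010) and Kolmogorov and Živný (2013) for optimization, and the classification of Chen et al. (2015) for approximate counting. From this literature we borrow definable relations and the study of pairs of options, including the term "soft". The reordering of options on the tractable side also appears in Cohen et al. (2008) and Chen et al. (2015), and our Proposition 2 is close to their results. We give a different, short proof through comparability graphs. To our knowledge, the classification of toric ideals and Markov bases is new.

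Section 2 gives examples and Section 3 fixes notation. We prove the classification in Section 4 and study the universal case in Section 5. Section 6 deals with counts. Section 7 shows how to recognize the universal case, and Section 8 contains some discussions.

## 2 Examples of restrictions

### 2.1 The case of product options

Suppose that each part of a product comes in $k\ge3$ versions. Each of the following rules concerns two parts, and may be imposed on any set of pairs of parts.

- (i) The two versions come from the same maker.
- (ii) The two versions, numbered $1,\dots,k$, differ by at most one.
- (iii) The two versions are different.

We shall see that these rules fall into the three cases of Theorem 1, in this order.

### 2.2 The case of the National Center Test

In the main example of Aoki et al. (2010), an examinee takes a subject from exactly two of three subgroups of Science. Regard "no subject" as an option. Then the rule says that exactly one of three choices is "no subject". This rule is harmless when it is used once, but it belongs to the third case when it may be applied to overlapping triples.

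Interval restrictions can nevertheless be combined freely if we use the cumulative numbers of chosen items as variables. They then become bounds on differences of two counts. This is the setting of Section 6.

## 3 Conditional tests and models

### 3.1 Configurations, Markov bases and faces

A *configuration* is an integer matrix $A$ whose columns $\mathbf a_x$, indexed by a finite set $\mathcal I$ of *cells*, are distinct and lie on an affine hyperplane missing the origin. A table $\mathbf n\in\mathbb N^{\mathcal I}$ has the sufficient statistic $A\mathbf n$, and the tables with a given statistic form a *fiber*. Under the model $p(x)\propto\mathbf q^{\mathbf a_x}$, the conditional distribution on a fiber is proportional to $1/\prod_x n(x)!$.

A *move* is a vector $\mathbf z=\mathbf z^+-\mathbf z^-\in\ker_{\mathbb Z}A$. Its *degree* is the sum of the entries of $\mathbf z^+$. A set of moves connecting every fiber is a *Markov basis*. Equivalently, the corresponding binomials generate the toric ideal $I_A$ (Diaconis and Sturmfels, 1998). The *Markov degree* is the least $k$ such that the moves of degree at most $k$ form a Markov basis. A nonzero move is *indispensable* if $\{\mathbf z^+,\mathbf z^-\}$ is a whole fiber. Such a move belongs, up to sign, to every Markov basis.

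Two configurations are *isomorphic* if a bijection of their cells identifies their moves. They then have the same toric ideal and the same toric ring $K[A]$ over any field $K$.

A *face* is the set of cells at which a linear function of $\mathbf a_x$ is minimal, with the corresponding columns. A face of a face is a face, and so is a nonempty intersection of faces. If one table in a fiber is supported on a face, then all of them are. Hence an indispensable move of a face is indispensable for $A$, and the Markov degree of a face is at most that of $A$. Normality also passes to faces, since the semigroup of a face is cut out of that of $A$ by a supporting hyperplane. See Ohsugi et al. (2000).

A *Segre–Veronese configuration* consists of all $f\in\mathbb N^d$ satisfying
$$
\sum_{j=1}^d f_j=\tau,\qquad c_i\le\sum_{j=s_i}^{r_i}f_j\le b_i\quad(1\le i\le M)
$$
for given integers $\tau,b_i,c_i,r_i,s_i$. We allow the trivial case $\tau=1$, and we allow the rows to be permuted.

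**Proposition 1** (Aoki et al., 2010). *The toric ideal of a Segre–Veronese configuration has a Gröbner basis of quadratic binomials with squarefree initial monomials.*

A squarefree initial ideal implies that $K[A]$ is normal (Sturmfels, 1995, Proposition 13.15).

### 3.2 Models built from a family of restrictions

A *type* is a labelled finite set of options. A *restriction* is a nonempty relation $R\subset D_1\times\dots\times D_k$ on types $D_1,\dots,D_k$, not necessarily different. Let $\Gamma$ be a family of restrictions, finite or infinite.

A *$\Gamma$-design* consists of a finite set $V$ of *groups*, a type $D_v$ occurring in $\Gamma$ for each $v\in V$, and finitely many constraints
$$
(x_{v_1},\dots,x_{v_k})\in R\qquad(R\in\Gamma).
$$
The groups $v_1,\dots,v_k$ must have the types required by $R$, and they need not be distinct. The cells are the vectors $x\in\prod_v D_v$ satisfying all constraints. We always assume that the set $\mathcal I$ of cells is nonempty. The *size* of a design is the number of groups plus the number of constraints.

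An *item* is a couple $(v,a)$ such that $x_v=a$ for some cell $x$. We regard a cell as a set of items. The configuration of the design is the incidence matrix of items and cells. It corresponds to the quasi-independence model
$$
p(x)\propto\prod_{v\in V}q_v(x_v),\qquad x\in\mathcal I .
$$
Its faces are the sets of minimizers of *additive* functions $\sum_v c_v(x_v)$.

The following classes appear in the classification.

- A set of cells is *series-parallel* if it is obtained from single cells by two operations: the product of two sets on disjoint sets of groups, and the union of two sets on the same groups which have no item in common.
- A set of cells is *orderable* if the items of each group can be totally ordered so that it is closed under coordinatewise minimum and maximum.
- For a finite poset $P$, let $\mathcal O(P)$ be the set of order-preserving maps $P\to\{0,1\}$. Its toric ring is the Hibi ring (Hibi, 1987).
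- For a finite graph $G$, let $\mathrm{Stab}(G)\subset\{0,1\}^{V(G)}$ be the set of indicator vectors of stable sets.

## 4 Classification of restrictions

**Theorem 1.** *For every family $\Gamma$ of restrictions, exactly one of the following holds.*

*(I) Every $\Gamma$-design is series-parallel.*

*(II) Every $\Gamma$-design has a Segre–Veronese configuration, and for every finite poset $P$ some face of a $\Gamma$-design is isomorphic to $\mathcal O(P)$.*

*(III) There is a constant $C$ such that, for every graph $G$, $\mathrm{Stab}(G)$ is isomorphic to a face of a $\Gamma$-design of size at most $C(|V(G)|+|E(G)|)$.*

*In cases (I) and (II), every $\Gamma$-design is orderable, and its configuration is a Segre–Veronese configuration isomorphic to some $\mathcal O(P)$.*

We call (III) the *universal* case.

### 4.1 Definable relations

A relation is *definable* if it is the projection of a face of a $\Gamma$-design onto some of its groups.

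**Lemma 1.** *Faces and projections of definable relations are definable. So is the set of cells of a design whose restrictions are definable.*

*Proof.* Projections compose, and a face of a projection is the projection of a face. For the second assertion, replace each constraint by a copy of a $\Gamma$-design defining it, with new hidden groups. Normalize the additive function of each copy to have minimum zero. The sum of these functions is nonnegative on the resulting $\Gamma$-design. Its zero set is a face, and it projects onto the given set of cells. Q.E.D.

In particular, we may restrict a coordinate to a subset of its options whenever the result is nonempty, because the result is a face.

Projection can change a toric ideal drastically, since hidden groups contribute to the sufficient statistic. The next lemma removes this difficulty for the relations we need.

**Lemma 2.** *Let $Q$ be a definable relation with three elements. There is a constant $C$ such that every $\{Q\}$-design of size $m$ is isomorphic to a face of a $\Gamma$-design of size at most $Cm$.*

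*Proof.* Let $Q=\pi(F)$, where $F$ is a face of a $\Gamma$-design and $\pi$ is a projection. Choose an additive function $c$ which is injective on $F$. The three columns of $Q$ are linearly independent, so
$$
g(y)=\min\{c(x): x\in F,\ \pi(x)=y\}
$$
is the restriction to $Q$ of an additive function. The function $c-g\circ\pi$ is nonnegative on $F$ and vanishes at exactly one cell above each element of $Q$. Hence we may assume that $\pi:F\to Q$ is bijective. By linear independence again, the column of $x\in F$ is then a linear function of the column of $\pi(x)$.

Now carry out the construction of Lemma 1 with this $F$. The resulting face projects bijectively onto the cells of the $\{Q\}$-design. The rows of the hidden groups are linear combinations of the other rows, so the two configurations have the same moves. Q.E.D.

A *pair* is an ordered pair $\alpha=(\alpha_0,\alpha_1)$ of distinct options of one type. Its reverse is $\bar\alpha=(\alpha_1,\alpha_0)$. For pairs $\alpha,\beta$, we write $ij$ for the point $(\alpha_i,\beta_j)$, and $\alpha\times\beta$ for the set of these four points.

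Write $\alpha\sim\beta$ if $\alpha=\beta$ or if $\{00,11\}\subset\alpha\times\beta$ is definable. By Lemma 1 this is an equivalence relation, and a coordinate of a definable relation that ranges over $\alpha$ can be replaced by one that ranges over $\beta$. Clearly $\alpha\sim\beta$ implies $\bar\alpha\sim\bar\beta$.

A pair $\alpha$ is *soft* if some three-element subset of some $\alpha\times\beta$ is definable. Softness is invariant under $\sim$ and under reversal. We call $\Gamma$ *wild* if $\{00,01,10\}\subset\alpha\times\alpha$ is definable for some pair $\alpha$.

**Lemma 3.**

*(a) If a definable binary relation contains the points $00$ and $11$ of $\alpha\times\beta$ but not all four points, then $\{00,11\}$ is definable. In particular $\alpha\sim\beta$.*

*(b) If $\alpha$ is soft, then $\{00,01,11\}\subset\alpha\times\alpha$ is definable.*

*(c) If $\alpha$ is soft and $\alpha\sim\bar\alpha$, then $\Gamma$ is wild.*

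*Proof.* For (a), restrict the relation to $\alpha\times\beta$. The set $\{00,11\}$ is a face of the result.

For (b), take a definable three-element subset of $\alpha\times\beta$. After reversing $\beta$ if necessary, it contains $00$ and $11$. By (a) we may replace $\beta$ by $\alpha$. Then interchange the coordinates if necessary.

For (c), replace $\alpha$ by $\bar\alpha$ in the second coordinate of the relation in (b). Q.E.D.

**Lemma 4.** *Suppose that $\Gamma$ is not wild.*

*(a) No relation $T=\{100,010,001\}\subset\alpha\times\beta\times\gamma$ is definable.*

*(b) Let $Q$ be definable. If a vector $z$ agrees with some element of $Q$ on each set of at most two coordinates, then $z\in Q$.*

*Proof.* Suppose that $T$ is definable. Its projection onto the first two coordinates shows that $\alpha$ is soft. Fixing one coordinate at $0$ gives $\alpha\sim\bar\beta$, $\beta\sim\bar\gamma$ and $\gamma\sim\bar\alpha$. Hence $\alpha\sim\bar\beta\sim\gamma\sim\bar\alpha$, and $\Gamma$ is wild by Lemma 3(c). This proves (a).

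If (b) fails, choose a minimal set $S$ of coordinates such that $z_S$ is not in the projection $Q_S$. Then $|S|\ge3$. By minimality, for each $s\in S$ some element of $Q_S$ differs from $z_S$ only at $s$, where it has a value $z'_s$.

Restrict three coordinates $s\in S$ to the pairs $(z_s,z'_s)$, fix the others at their values in $z$, and project onto the three coordinates. The result contains $100$, $010$ and $001$, but not $000$. Minimizing the number of ones gives $T$, contrary to (a). Q.E.D.

### 4.2 The conflict graph

Let $\mathcal I$ be a definable relation, regarded as a set of cells. Its *conflict graph* $H$ has the items as vertices. Two distinct items are adjacent if no cell contains both. The items of each group form a clique. If $\Gamma$ is not wild, then by Lemma 4(b) the cells are exactly the stable sets of $H$ which meet every group.

An *arc* is an edge of $H$ together with a direction. Let $(p,q)$ be an arc, where $p=(u,a)$ and $q=(v,b)$. Choose cells $x\ni p$ and $y\ni q$. Then $y_u\ne a$ and $x_v\ne b$, and
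$$
(a,y_u)\sim(x_v,b). \tag{1}
$$
Indeed, the two pairs coincide if $u=v$. If $u\ne v$, the projection of $\mathcal I$ onto $u,v$ contains $(a,x_v)$ and $(y_u,b)$ but not $(a,b)$, and Lemma 3(a) applies.

The left side of (1) does not involve $x$, and the right side does not involve $y$. Their common equivalence class therefore depends only on the arc. We denote it by $\kappa(p,q)$. Reversing the arc reverses the class.

A *head step* passes from an arc $(p,q)$ to an arc $(p,q')$, where $q$ and $q'$ are distinct and nonadjacent. A *tail step* changes the first item in the same way. Both preserve $\kappa$. For a head step, choose $y$ in (1) to contain both $q$ and $q'$. The argument for a tail step is symmetric.

**Lemma 5.** *If $p_1p_2p_3p_4$ is an induced path in $H$, then the pairs in $\kappa(p_1,p_2)$ are soft.*

*Proof.* Choose cells $x\supset\{p_1,p_3\}$, $y\supset\{p_2,p_4\}$ and $z\supset\{p_1,p_4\}$. A cell contains at most one of $p_1,p_2$ and at most one of $p_3,p_4$. Hence the cells containing two of the four items form a face $F$, and $x,y,z\in F$.

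Write $p_1=(u,a)$ and $p_4=(v,b)$. Since these items are nonadjacent, $u\ne v$. The projection of $F$ onto $u,v$ contains $(a,x_v)$, $(y_u,b)$ and $(a,b)$, where $y_u\ne a$ and $x_v\ne b$. It does not contain $(y_u,x_v)$, because a cell of $F$ without $p_1$ and $p_4$ would contain the adjacent items $p_2$ and $p_3$. Thus the pair $(a,y_u)\in\kappa(p_1,p_2)$ is soft. Q.E.D.

We use two classical theorems on graphs.

- A graph has a transitive orientation if and only if no sequence of head and tail steps leads from an arc to its reverse (Gallai, 1967; Golumbic, 1980, Chapter 5).
- If a graph with at least two vertices has no induced path on four vertices, then it or its complement is disconnected (Seinsche, 1974).

**Proposition 2.** *If $\Gamma$ is not wild, then every definable relation $\mathcal I$ is orderable. Its configuration is a Segre–Veronese configuration isomorphic to some $\mathcal O(P)$.*

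*Proof.* We first show that $H$ has a transitive orientation. Otherwise some sequence of steps leads from an arc $(p,q)$ to $(q,p)$. The class $\kappa(p,q)$ then equals its reverse, so it is not soft, by Lemma 3(c).

Suppose that a tail step in the sequence is directly followed by a head step:
$$
(p_1,p_2)\to(p_3,p_2)\to(p_3,p_4).
$$
The four items are distinct. In particular $p_1\ne p_4$, since $p_4$ is adjacent to $p_3$ and $p_1$ is not. By Lemma 5 they do not form an induced path, so $p_1$ and $p_4$ are adjacent. We may therefore replace the middle arc by $(p_1,p_4)$, which interchanges the two steps.

By repeating this, we put all head steps before all tail steps. The arc reached after the head steps then has the initial tail $p$ and the final head $p$. This is impossible.

Thus there is a partial order $\prec$ on the items whose comparable couples are the edges of $H$. Each group is a chain, and the cells are the antichains meeting every group.

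Let $z$ be the coordinatewise minimum of two cells $x,y$. If the item of $z$ in a group $u$ preceded its item in a group $v$, and say $z_u=x_u$, then
$$
(u,x_u)\prec(v,z_v)\preceq(v,x_v),
$$
which is impossible. So $z$ is a cell, and dually so is the maximum. This is the argument of Dilworth (1960), and it shows that $\mathcal I$ is orderable.

For each relation $(u,a)\prec(v,b)$ with $u\ne v$, consider the condition
$$
[x_u\preceq a]+[x_v\succeq b]\le1, \tag{2}
$$
where brackets denote indicators. Every cell satisfies (2), by transitivity. Conversely, these conditions exclude all conflicts, so they define $\mathcal I$ among the choices of one item from each group.

List the rows group by group, in increasing order within each group. Choosing one item from each group is a set of interval conditions. Let $g$ be the number of groups strictly between $u$ and $v$.

- If $v$ is listed before $u$, then (2) says that at most $g+1$ items are chosen from $(v,b)$ to $(u,a)$ inclusive.
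- If $u$ is listed before $v$, then (2) says that at least $g+1$ items are chosen strictly between $(u,a)$ and $(v,b)$.

Hence the configuration is a Segre–Veronese configuration.

Finally, use the indicators $[x_v\succeq b]$ as coordinates. This is an invertible linear change. The monotonicity of the indicators within a group, and the conditions (2), are inequalities between two coordinates or between a coordinate and a constant. Deleting constant coordinates and identifying equal ones gives $\mathcal O(P)$ for a poset $P$. Q.E.D.

### 4.3 Proof of Theorem 1

If $\Gamma$ is wild, impose $\{00,01,10\}$ on each edge of $G$ and restrict each vertex to the pair $\alpha$. Lemma 2 gives (III).

If $\Gamma$ is not wild and has a soft pair, then Proposition 2, Lemma 3(b) and Lemma 2 give (II) in the same way.

Suppose that there is no soft pair. Then $\Gamma$ is not wild. We show by induction on the number of items that every definable relation $\mathcal I$ is series-parallel. The case of one item is trivial. By Lemma 5, the conflict graph $H$ has no induced path on four vertices, so there are two cases.

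- If $H$ is disconnected, each group lies in one component. By Lemma 4(b), $\mathcal I$ is a product of two projections.
- If the complement of $H$ is disconnected, the items split into two nonempty sets such that each cell lies in one of them. Then $\mathcal I$ is a union of two faces with no common item.

In both cases the induction hypothesis applies, and (I) follows.

It remains to see that the cases exclude each other. The six $3\times3$ permutation matrices are the maximum stable sets of the graph joining two positions in the same row or column. Their toric ideal is generated by one cubic. So (II) excludes (III), by Proposition 1.

Let $G$ be the path $abcd$. Complementing the coordinates $b$ and $d$ turns $\mathrm{Stab}(G)$ into some $\mathcal O(P)$. Hence $\mathrm{Stab}(G)$ occurs as a face in both (II) and (III). In case (I) every face is series-parallel, so its convex hull is a point, a join, or a product of two polytopes of positive dimension.

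The convex hull of $\mathrm{Stab}(G)$ is not a join. Indeed, the three parallelograms $\emptyset,\{s\},\{t\},\{s,t\}$, for $st=ac,ad,bd$, share a vertex and cover all eight vertices. It is not a product either. Otherwise its four edges at $\emptyset$ would split the vertices of $G$ into two nonempty classes with no edge of $G$ between them. Thus (I) excludes (II) and (III).

In particular, (III) holds exactly when $\Gamma$ is wild. The last assertion of the theorem now follows from Proposition 2. Q.E.D.

In cases (I) and (II), a Markov basis is given by replacing two cells with their minimum and maximum. In case (I) no Markov chain is needed. The conditional distribution comes from the uniform distribution on sequences of cells with the given statistic, and we can sample such a sequence recursively. For a product, sample the two factors independently. For a union, the statistic determines how many individuals lie in each part, so choose these individuals at random and sample each part.

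**Remark.** Up to isomorphism, Theorem 1 also covers hierarchical models. Suppose that some members $R$ of $\Gamma$ carry an interaction, meaning that the joint marginal of the groups on which $R$ is imposed is added to the sufficient statistic. Replace such an $R$ by $\{(r,r_1,\dots,r_k):r\in R\}$, whose first coordinate has the new type $R$. Each hierarchical model is then isomorphic to a design for the new family. The converse also holds: if a group of a new type is used several times, identify the corresponding old groups, and if it is not used, attach fresh ones.

## 5 Markov bases in the universal case

**Theorem 2.** *Suppose that $\Gamma$ is in case (III).*

*(a) For every integer vector $\mathbf w$, some $\Gamma$-design has an indispensable move containing $\mathbf w$ as a subvector.*

*(b) There is $c>0$ such that, for all large $m$, some $\Gamma$-design of size at most $m$ has Markov degree at least $2^{cm}$ and a non-normal toric ring.*

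*(c) There is a finite $\Gamma_0\subset\Gamma$ for which the following problem is NP-complete: given a $\Gamma_0$-design and a list of three cells, decide whether the fiber of this table contains another table. Unless NP = RP, no polynomial-time algorithm samples these conditional distributions within total variation distance $1/4$.*

*Proof.* Let $B$ be a $0/1$ matrix with at least two ones in each column. Arrange the rows $k$ with $B_{kj}=1$ in a cycle, and let $\sigma_j(k)$ be the successor of $k$. Put
$$
X=\{(k,j,\varepsilon):B_{kj}=1,\ \varepsilon=\pm\}.
$$
Consider the three partitions of $X$ whose blocks are, respectively,
$$
\{(k,j,+),(k,j,-)\},\qquad
\{(k,j,-),(\sigma_j(k),j,+)\},\qquad
\{(k,j,\varepsilon):j\text{ with }B_{kj}=1\}.
$$
Blocks of different partitions share at most one element. We may thus regard $X$ as a set of cells with three groups, whose items are the blocks.

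Three pairwise intersecting blocks have a common element. To see this, let blocks of the first two partitions meet in $e$. Their other elements lie in different rows of $B$, so a block of the third partition which meets both must contain $e$. Therefore $X$ is the set of maximum stable sets of its conflict graph. By (III), it is isomorphic to a face of a $\Gamma$-design.

The first two partitions force a move of $X$ to have the form
$$
z(k,j,\varepsilon)=\varepsilon\zeta_j,
$$
and the third imposes $B\zeta=0$. If $\ker_{\mathbb Z}B$ has rank one, its generator therefore gives an indispensable move, whose binomial generates the toric ideal of $X$.

(a) Start with one unknown. Introduce further unknowns $\eta$ one at a time, by equations $\eta+\xi=0$ or $\eta+\xi+\xi'=0$, where $\xi,\xi'$ are distinct earlier unknowns. Write each equation twice and let $B$ be the coefficient matrix. Its kernel is generated by the solution whose first unknown is $1$. These equations allow us to negate, copy and add, so that solution can be made to contain $\mathbf w$.

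(b) For $1\le s\le N$ use the equations
$$
\xi_s+\eta_s=0,\qquad \eta_s+\xi'_s=0,\qquad \xi_s+\xi'_s+\xi_{s+1}=0,
$$
each written twice. Then $\xi_{s+1}=-2\xi_s$, so the indispensable move has degree at least $2^N$.

Each of its two monomials is divisible by the square of a variable. These two variables generate a prime of height one in the toric ring of $X$, and the local ring at that prime is not regular. So the ring is not normal, and neither is that of any design with $X$ as a face.

It remains to realize $X$ by a graph of size $O(N)$. Assign the *stage* $s$ to the equations and unknowns with index $s$, and the stage $N$ to $\xi_{N+1}$. A block of the first two partitions gets the stage of its column, and a block of the third gets the stage of its row. Each stage has a bounded number of items, and the stages of the items in a cell differ by at most one.

The vertices of the graph are the items and new vertices $\ell_{v,s},r_{v,s}$, for $v=1,2,3$ and $1\le s<N$. Make each of the sets
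$$
\{\ell_{v,s},r_{v,s}\},\qquad
\{\ell_{v,s-1},r_{v,s}\}\cup\{\text{items of group }v\text{ and stage }s\}
$$
a clique, omitting undefined vertices. Join $\ell_{u,s}$ to $r_{v,s+1}$ for $u\ne v$. Join two conflicting items if their stages differ by at most one. This graph has $O(N)$ vertices and edges.

Consider the face formed by the stable sets meeting all the listed cliques. Such a set contains exactly one item of each group $v$. It contains $\ell_{v,s}$ if that item has stage at most $s$, and $r_{v,s}$ otherwise. The remaining edges say exactly that the three items have stages within one of each other and do not conflict. The new coordinates are linear functions of the item coordinates, so this face is isomorphic to $X$. Now (III) gives (b).

(c) Let $\Gamma_0$ consist of the restrictions used to define $\{00,01,10\}$. The construction of Lemma 2, and the lifting of cells, take polynomial time.

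Let $G$ have at least one edge. The tables of three stable sets which cover each vertex once form a fiber of $\mathrm{Stab}(G)$. They are the proper $3$-colorings of $G$ up to permutation of the colors. Given one such coloring, it is NP-complete to decide whether there is another (Dailey, 1980). Since membership in a fiber is easy to verify, the first assertion follows.

The three color classes are distinct, so the conditional distribution is uniform. If a second table exists, an approximate sampler finds one with probability at least $1/4$. This would give NP = RP. Q.E.D.

**Corollary 1.** *For any family $\Gamma$ of restrictions the following are equivalent.*

1. *The Markov degrees of the $\Gamma$-designs are bounded.*
2. *The Markov degrees of the $\Gamma$-designs of size at most $m$ are at most $2^{o(m)}$.*
3. *The toric ring of every $\Gamma$-design is normal.*
4. *The toric ideal of every $\Gamma$-design has a squarefree quadratic initial ideal.*
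5. *Every $\Gamma$-design has a Segre–Veronese configuration.*

*Proof.* All five hold in cases (I) and (II), by Theorem 1 and Proposition 1. All fail in case (III), by Theorem 2(b). Q.E.D.

## 6 Restrictions on counts

Now let each group record an integer, such as a number of chosen items or of copies of an allele. Only the total of each integer over the sample enters the sufficient statistic.

In this section a type is a labelled copy of $\mathbb Z$, and a restriction is a finite nonempty set $R\subset\mathbb Z^k$ with a type for each coordinate. A *count design* consists of constraints from $\Gamma$ together with arbitrary integer bounds $c_v\le x_v\le b_v$. Its configuration has the columns $(1,x)$, $x\in\mathcal I$.

A *unit box* is a product of intervals of length $0$ or $1$ with integer endpoints. A set $R$ is *integrally convex* (Favati and Tardella, 1990) if
$$
\operatorname{conv}(R)\cap Q=\operatorname{conv}(R\cap Q)\qquad\text{for every unit box }Q .
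$$
Every set of $0/1$ vectors has this property. It implies $R=\operatorname{conv}(R)\cap\mathbb Z^k$. It is preserved by coordinate projections: lift a point to $\operatorname{conv}(R)$ and use the smallest unit box containing the lift.

**Theorem 3.** *Let $\Gamma$ be a family of integrally convex restrictions. Exactly one of the following holds.*

*(A) The toric ideal of every count design has a squarefree quadratic initial ideal.*

*(B) Statement (III) and the conclusions of Theorem 2 hold for count designs.*

*If $\Gamma$ is closed under translation by integer vectors and (A) holds, then every count design is isomorphic to a Segre–Veronese configuration.*

Every Segre–Veronese configuration arises in the last way. Take the cumulative counts $f_1+\dots+f_j$ as variables, and let $\Gamma$ consist of the subsets of $\mathbb Z^2$ defined by bounds on $x_1$, $x_2$ and $x_1-x_2$.

The proof rounds midpoints along oriented paths, an operation known in discrete convex analysis (Hirai, 2015; Tamura and Tsurumi, 2021).

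*Proof.* Define definability with count designs and linear functions, and let a pair consist of two consecutive integers of one type. Lemmas 1 and 3 keep their proofs, with bounds used to restrict coordinates. So does Lemma 2, for three vertices of a unit square. If $\Gamma$ is wild in this sense, we obtain (III) and then Theorem 2 as before, and (A) fails. Assume from now on that $\Gamma$ is not wild.

*Step 1: reduction to two variables.* The nonempty sets $R\cap Q$, for $R\in\Gamma$ and unit boxes $Q$, form a family of restrictions on types with at most two options. Everything definable from this family, in the sense of Section 4, is definable from $\Gamma$. So the family is not wild.

By Proposition 2, each $R\cap Q$ becomes a sublattice of a cube after some coordinates are reversed. Its convex hull is thus an order polytope, possibly with repeated or constant coordinates. In particular, it is defined by inequalities involving at most two coordinates (Stanley, 1986).

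The pieces $\operatorname{conv}(R\cap Q)$ of maximal dimension cover $\operatorname{conv}(R)$ and have the same affine hull as $R$. Each facet of $\operatorname{conv}(R)$ contains a facet of one of these pieces. Hence $\operatorname{conv}(R)$ is also defined by inequalities involving at most two coordinates.

It follows that a count design $\mathcal I$ is defined by bounds and by constraints $(x_u,x_v)\in S$ with $u\ne v$, where each $S$ is a projection of a member of $\Gamma$. Each such $S$ is definable and integrally convex.

*Step 2: orientation.* Consider the nodes $(v,\alpha)$, where $\alpha$ is a pair of the type of $v$. *Link* $(u,\alpha)$ to $(v,\beta)$ if some constraint $S$ on $u,v$ contains the points $00,11$ of $\alpha\times\beta$ but not all four points. Then $\alpha\sim\beta$, and the reversed nodes are linked as well.

Suppose that a chain of links joins $(v,\alpha)$ to $(v,\bar\alpha)$. By Lemma 3(c), no pair in the chain is soft. At each link, therefore, $\operatorname{conv}(S)$ meets the unit square exactly in a diagonal. By convexity, $S$ lies on the line through this diagonal.

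Let $\lambda_\alpha$ be the affine function on $\mathbb Z$ with $\lambda_\alpha(\alpha_i)=i$. A link of the chain between $(u,\beta)$ and $(u',\beta')$ gives $\lambda_\beta(x_u)=\lambda_{\beta'}(x_{u'})$ for every cell $x$. The whole chain gives $\lambda_\alpha(x_v)=1-\lambda_\alpha(x_v)$, which is impossible for an integer.

So no component of the graph of links equals its reverse. Choose one component from each couple of reversed components. This gives every unit interval of every variable a tail and a head.

For cells $x,y$, obtain $x\sqcap y$ and $x\sqcup y$ from $(x+y)/2$ by rounding each non-integer coordinate to the tail and to the head, respectively. Both vectors satisfy the bounds. To check a constraint $S$, take the smallest unit box containing the projected midpoint.

- If the box is a point or a segment, all its integer points lie in $S$ by integral convexity.
- If it is a square, $S$ contains a diagonal. Unless $S$ contains all four vertices, this diagonal gives a link, so it joins (tail, tail) to (head, head).

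Thus $x\sqcap y$ and $x\sqcup y$ are cells, and their sum is $x+y$.

*Step 3: the Gröbner basis.* Let $W_x$ be the variable of the cell $x$. We show that the nonzero binomials
$$
W_xW_y-W_{x\sqcap y}W_{x\sqcup y} \tag{3}
$$
form a Gröbner basis. Let $h_v:\mathbb Z\to\mathbb Z$ increase by one from each tail to its head, and put $h(x)=\sum_v h_v(x_v)$. Compare monomials first by degree, next by the weight $\sum_v x_v^2$ of $W_x$, next by the weight $-h(x)^2$, and finally by any monomial order.

If $|x_v-y_v|\ge2$ for some $v$, the first weight makes $W_xW_y$ the initial monomial of (3). Otherwise the first weights agree, and so do the sums of the values of $h$. For a nonzero binomial we then have
$$
|h(x)-h(y)|<h(x\sqcup y)-h(x\sqcap y),
$$
so the second weight makes $W_xW_y$ initial. This monomial is squarefree, because (3) vanishes for $x=y$.

Consider a monomial divisible by none of these initial monomials. On its cells, each coordinate takes at most two consecutive values. The statistic determines these values and their multiplicities. Moreover the cells form a chain for the coordinatewise order from tail to head. Hence the statistic determines the monomial. This proves that (3) is a Gröbner basis, and (A) follows.

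*Step 4: translations.* Suppose that $\Gamma$ is closed under translations. Then so are the definable relations. Delete the variables which are constant on $\mathcal I$. Constraints involving them become bounds.

Form the graph of links again, remembering only the direction $\alpha_1-\alpha_0=\pm1$ of each pair. Suppose that a chain joins $(v,+1)$ to $(v,-1)$. Translating each link to the square $\{0,1\}^2$ shows that $(0,1)\sim(1,0)$ in the type of $v$. By Lemma 3(c), no link of the chain comes from a three-element relation. As in Step 2, each link gives an equation $\varepsilon x_u=\varepsilon' x_{u'}+\text{const}$ on $\mathcal I$, where $\varepsilon,\varepsilon'$ are the directions of its nodes. Hence $x_v=-x_v+\text{const}$, although $x_v$ is not constant.

We can therefore change the signs of some variables so that every link joins equal directions. By integral convexity, the sides of each $\operatorname{conv}(S)$ are horizontal, vertical or of slope $\pm1$. Here a segment counts as its own side. A side of slope $-1$ would give a link between opposite directions. So $\mathcal I$ is defined by bounds on the variables and on their differences.

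Number the variables $x_1,\dots,x_m$, put $x_0=x_{m+1}=0$, and set $f_j=x_j-x_{j-1}+L$ for $1\le j\le m+1$, with $L$ large. The $f_j$ are nonnegative and have a constant sum. The defining bounds become bounds on sums of consecutive $f_j$. This is a Segre–Veronese configuration. Q.E.D.

## 7 Recognition and examples

We return to the setting of Section 4. For finite $\Gamma$, define a design $\mathcal U(\Gamma)$ as follows. It has one group of type $D$ for each type $D$ and each triple in $D^3$. For each $R\in\Gamma$ and each $r,r',r''\in R$, it imposes $R$ on the groups $(r_1,r'_1,r''_1),\dots,(r_k,r'_k,r''_k)$. Its cells are the ternary operations preserving all members of $\Gamma$. They include the three coordinate projections.

**Proposition 3.**

*(a) If the types can be totally ordered so that every member of $\Gamma$ is closed under minimum and maximum, then $\Gamma$ is not in case (III).*

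*(b) A single restriction whose coordinates have different types is in case (III) if and only if it is not orderable.*

*(c) A finite family $\Gamma$ is in case (III) if and only if $\mathcal U(\Gamma)$ is not orderable. In particular, the conditions of Corollary 1 are decidable for finite $\Gamma$.*

*Proof.* Closure under minimum and maximum passes to designs and projections. It also passes to faces, because additive functions satisfy
$$
c(\min(x,y))+c(\max(x,y))=c(x)+c(y).
$$
The relation $\{00,01,10\}\subset\alpha\times\alpha$ is not closed. This proves (a). Part (b) follows from (a) and Theorem 1.

One direction of (c) is Theorem 1. For the other, let $\Gamma$ be wild. Choose a face $F$ defining $\{10,01,00\}\subset\alpha\times\alpha$, and cells $x,y,z\in F$ above these three points. For a cell $\phi$ of $\mathcal U(\Gamma)$, the vector $\phi(x,y,z)$ is a cell of the design containing $F$. An additive function of this vector is an additive function of $\phi$.

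Hence the condition $\phi(x,y,z)\in F$ defines a face of $\mathcal U(\Gamma)$ containing the three projections. The same holds after permuting $x,y,z$. On the intersection of these faces, the values $\phi(1,0,0)$, $\phi(0,1,0)$, $\phi(0,0,1)$ lie in $\alpha$, and at most one of them is $1$. Maximizing their sum gives a face projecting onto $T=\{100,010,001\}$.

But $T$ is not orderable. A lattice with three elements is a chain, and the coordinate which singles out its middle element would not be monotone. Therefore $\mathcal U(\Gamma)$ is not orderable. Q.E.D.

We can now classify the examples of Section 2.

- For rule (i), a design is a product over the connected sets of parts. Each factor is a union over the makers of full product sets. This is case (I).
- Rule (ii) is closed under minimum and maximum, and it contains exactly three points of $\{1,2\}\times\{2,3\}$. This is case (II).
- For rule (iii), take three mutually different parts and restrict them to three versions. This face consists of the $3\times3$ permutation matrices and needs a cubic move. This is case (III).
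- The rule of Section 2.2 has $T$ as a face, so it is in case (III) by Lemma 4(a).

Finally, let $R\subset D_1\times D_2$ be a two-way pattern of allowed cells, with different types $D_1,D_2$. It is orderable exactly when its graph is a bipartite permutation graph (Spinrad et al., 1987). The tree with three legs of length two is not such a graph. Its own toric ideal is zero, yet copies of this pattern of six cells produce all the phenomena of Theorem 2.

## 8 Some discussions

For freely combined restrictions on finite sets of options, the ordering used by Aoki et al. (2010) is necessary for any subexponential bound on the Markov degree. It need not be given in advance, and it may depend on the design. It is recovered from the structural zeros as a transitive orientation of the conflict graph.

The theorems concern whole families of designs. An individual design, or a class with a special pattern of overlaps, may have a small Markov basis for other reasons. We also make no claim about mixing times in case (II).

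Theorem 3 assumes integral convexity. Without it, a restriction on counts is no longer determined by its behavior on unit boxes, and the classification remains open. Another natural problem is to classify the families in which each group may take part in at most two constraints. This would include network flows and matchings.
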